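# Testing the Direct Treatment Effect on Recurrent Events When Death Depends on Both Unmeasured Frailty and Past Events

Claude

*Autonomous unpublished manuscript*

**Summary.** Patients who bleed often tend to die early, both because they are sicker to begin with (frailty) and because bleeding is dangerous (feedback). Tests based on separable effects allow feedback but not frailty, and distribution-free frailty methods do the reverse. We allow both. For a mixed Poisson recurrent process with an unspecified frailty distribution and an unspecified death hazard, we show that the separable effects are identified up to one function per arm: the immediate excess mortality caused by a first event. For additive feedback we give a closed-form test of no direct effect. It is uniformly valid in large samples and needs no smoothing and no proxies. We then find the minimax separation rate for each of the eight patterns of interaction among treatment, frailty and event history in the death hazard. The rate is $n^{-1/2}$, $(\log n/n)^{1/2}$, $n^{-2/5}$ or $n^{-1/3}$. When treatment changes how strongly death selects on frailty, additive feedback is the only pattern that permits a nearly parametric rate, and the proposed test attains it.

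## 1. Introduction

Gastrointestinal bleeding recurs in many recipients of ventricular assist devices, and recipients of different devices survive for very different lengths of time. Huang et al. (2026) asked whether, for comparable patients, the device changes the bleeding rate apart from its effect on survival. Mean counts (Ghosh and Lin, 2000) and while-alive rates (Mao, 2023) do not answer this question, because both respond to a change in mortality alone. Huang et al. therefore built a test, PR-MSMaT, on the separable effects of Stensrud et al. (2022) and Janvin et al. (2024).

That test rests on the dismissible component conditions. These let past bleeds raise mortality, but they exclude unmeasured common causes of bleeding and death. Such causes are hard to rule out, and randomization does not remove them. Huang et al. list violations of these conditions as a topic for further work.

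A second line of research starts from the common cause. Wang et al. (2001) and Huang and Wang (2004) leave the frailty distribution unspecified, and Liu et al. (2004) model it. All three assume that, given the frailty, events have no effect on death. Models containing both mechanisms specify the frailty distribution and the form of the death hazard. A recent example is Niu et al. (2026), who report sensitivity to the assumed distribution. Proximal methods for conditional separable effects require measured proxies (Park et al., 2024). Bonhomme et al. (2025) treat heterogeneity and feedback together in panel data, with a parametric outcome density and a fixed number of periods. To our knowledge, it has not been determined whether a direct effect on recurrent events can be tested when both mechanisms are present and neither is parametrically modelled.

We answer this question. The key observation is that patients who have just had their first event form a frailty-weighted sample of the event-free survivors. The rate at which they go on to a second event or to death is exactly the rate at which selection erodes the population's event rate, plus the immediate harm done by the event. If that harm is the same in both arms, it cancels from the treatment comparison.

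Several earlier ideas enter the argument. Oakes (1989) showed how the change in a hazard at an event reflects frailty. Abbring and van den Berg (2003) used event timing to separate causation from selection. A combination of intensities like the one in our identity appears as an invariant of Markov counting bridges in Conforti et al. (2015). Slow rates caused by reliance on very short durations are familiar in mixed proportional hazards models (Ishwaran, 1996; Ridder and Woutersen, 2003).

Section 2 shows how frailty distorts PR-MSMaT. Section 3 gives the identification result, Section 4 the test, and Section 5 the optimal rates. Section 6 discusses limitations. All proofs are in the Appendices.

## 2. PR-MSMaT under Frailty: A Revisit

Let each patient have an unobserved standard exponential frailty $Z$ and bleed at rate $Z$ in either arm, so that there is no direct effect. Let the death hazard in arm $a\in\{0,1\}$ be $1+aZ$. A survivor at time $t$ with $j$ earlier bleeds then has observed bleeding intensity
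$$\frac{1+j}{1+(1+a)t}.$$

The g-formula behind PR-MSMaT combines the observed bleeding intensity of arm $a$ with the observed death hazard of a reference arm. In arm 0 that hazard is 1. A pure birth process with the displayed intensity has mean $\{1+(1+a)t\}^{1/(1+a)}-1$. The g-formula therefore returns
$$\int_0^t e^{-s}\,ds\quad(a=0),\qquad \int_0^t e^{-s}(1+2s)^{-1/2}\,ds\quad(a=1).$$
Both true counterfactual means equal the first integral. At $t=1$ the apparent rate ratio is $0.58$, and the discrepancy does not shrink with the sample size.

The arm with higher mortality thus appears to protect against bleeding. This is also the direction found in the registry analysis of Huang et al. (2026). The example does not show that their finding is an artifact, but it shows that frailty alone can produce such a finding.

## 3. Separable Effects with Frailty and Feedback

Scale time so that follow-up is $[0,1]$. Arm $a$ contains $n_a$ independent subjects, with $n=n_0+n_1$ and $n_a/n\to\pi_a\in(0,1)$. Let $D$ be the death time, $N(t)$ the number of events by time $t$, and $H_t$ the set of event times before $t$.

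Each subject has an unobserved baseline variable $U$ of arbitrary dimension, and a frailty $Z=Z(U)\ge0$ with $EZ=1$. By randomization, $U$ has the same law in both arms. Treatment has components $(a_Y,a_D)$, and arm $a$ receives $a_Y=a_D=a$. Given $U$ and the past, a living subject has
$$\text{event intensity } Z\lambda_{a_Y}(t),\qquad \text{death hazard } h_{a_D}(t,U,H_t). \tag{1}$$
The dismissible component conditions hold given $U$, but in general fail without it.

Fix a constant $M\ge10$. Let $\mathcal P$ be the class of all models (1) satisfying
$$EZ^3\le M,\qquad M^{-1}\le\lambda_a\le M,\qquad 0\le h_a(t,U,H)\le M(1+Z+|H|).$$
No smoothness is required. Decompose the death hazard as $h_a=\alpha_a+\gamma_a$, where
$$\alpha_a(t,U)=h_a(t,U,\emptyset)$$
is the hazard before any event and $\gamma_a(t,U,H)$ is the **feedback**.

The patient-level rate ratio is $\theta(t)=\lambda_1(t)/\lambda_0(t)$, and there is **no direct effect** when $\theta\equiv1$. Let $\mu^{a_Y,a_D}(t)$ be the counterfactual mean of $N(t)$. If $\theta\equiv e^\beta$ and there is no feedback, then $\mu^{1,a_D}=e^\beta\mu^{0,a_D}$. In that case $\beta$ is the parameter of the marginal structural model of Huang et al.

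Say that a subject is in **state 1** while alive with exactly one event. A subject leaves this state through a second event or through death. Two functions are determined by the observed law of arm $a$:

- $f_a(t)$, the subdensity of the first event time;
- $q_a(t\mid s)$, the hazard of leaving state 1 at time $t$ after entering it at time $s$.

Define the **acute excess hazard**
$$\kappa_a(t)=E_a\big[\gamma_a(t,U,\{t\})\mid\text{first event at }t\big].$$
This is the average causal jump in the death hazard at the moment of a first event.

**Theorem 1 (Identification).** *Consider models in $\mathcal P$ for which $\lambda_a(t)$, $\alpha_a(t,u)$ and $h_a(t,u,\{s\})$ are continuous in the time arguments for each $u$, the last on $0\le s\le t\le1$.*

*(i) For each arm,*
$$\lambda_a(t)=f_a(t)\exp\Big[\int_0^t\{q_a(v\mid v)-\kappa_a(v)\}\,dv\Big]. \tag{2}$$
*Hence the observed law and $\kappa_1-\kappa_0$ determine $\theta$.*

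*(ii) The observed law and $(\kappa_0,\kappa_1)$ determine the mean $\mu^{a_Y,a_D}$ and the counterfactual survival function for all four pairs $(a_Y,a_D)$.*

*(iii) The function $\kappa_1-\kappa_0$ cannot be dispensed with. There is a single observed law that, for every continuously differentiable $\omega$ with $\omega(0)=0$ and $|\omega'|\le1/10$, is generated by such a model with $\log\theta=\omega$ and $\kappa_1-\kappa_0=-\omega'$.*

The frailty distribution, the dependence of death on $U$, and all delayed effects of events on death drop out of (2). A sensitivity analysis for $\theta$ therefore has a single input, $\kappa_1-\kappa_0$, which is a difference of mortality rates.

Two cases give point identification of every separable effect, with arbitrary interactions in the death hazard.

- **Gradual onset.** If the harm from a first event starts continuously from zero, then $\kappa_a=0$.
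- **Recorded cause of death.** Suppose that deaths attributed to the event cannot occur before a first event, that the hazard of other deaths does not jump at a first event, and that both hazards satisfy the continuity condition. Then $\kappa_a(t)$ is the observed hazard of attributed death immediately after a first event at $t$.

## 4. The One-Event-State (OES) Test

Formula (2) involves a density and a hazard evaluated on a boundary. Neither needs to be estimated when feedback is **additive**:
$$h_a(t,U,H)=\alpha_a(t,U)+\gamma(t,H). \tag{3}$$
Here $\alpha_0$, $\alpha_1$, $\gamma$ and the law of $U$ are all unspecified. Model (3) includes every frailty model in $\mathcal P$ without feedback. It also includes the continuous-time version of the death hazard in the simulations of Huang et al. (2026).

In this section and the next, loss to follow-up may be counted together with death. Independent censoring with a bounded hazard then only adds a function of $t$ to $\alpha_a$.

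Let $p_a(t)$ be the probability of being in state 1 at time $t$. Let $\bar q_a(t)$ be the exit rate among all occupants of that state, and put $Q_a(t)=\int_0^t\bar q_a$. Define
$$B(t)=\log\frac{p_1(t)}{p_0(t)}+Q_1(t)-Q_0(t).$$
This is a log prevalence ratio, corrected by the difference in cumulative exit rates.

**Proposition 1.** *Let $0<t\le1$. For models in $\mathcal P$ with $\theta\equiv e^\beta$, and a constant $C$ depending only on $M$:*

*(i) $B(t)=\beta$ under (3).*

*(ii) $B(t)\ge\beta$ if $\gamma_0$ and $\gamma_1$ do not depend on $U$ and $\gamma_1\ge\gamma_0$.*

*(iii) $|B(t)-\beta|\le Ct$ always, and $|B(t)-\beta|\le Ct^2$ if $\gamma_1=\gamma_0$.*

*For models in $\mathcal P$ with arbitrary $\theta$:*

*(iv) If (3) holds and $\gamma(t,\{s\})=\gamma^*(t)$ does not depend on $s$, then, with $\Gamma(s)=\int_0^s\gamma^*$,*
$$e^{B(t)}=\frac{\int_0^t\theta(s)\lambda_0(s)e^{\Gamma(s)}\,ds}{\int_0^t\lambda_0(s)e^{\Gamma(s)}\,ds}.$$

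Part (ii) protects a finding of benefit when events add more mortality in the treated arm. Part (iv) covers feedback through the event count. It shows that $e^{B(t)}$ is then a positively weighted average of the patient-level rate ratio, even when that ratio varies over time.

Let $Y_a(t)$ be the number of subjects of arm $a$ in state 1 just before $t$. Let $X_a(t)$ count their exits from state 1 up to $t$. Set
$$\hat B(t)=\log\frac{Y_1(t)/n_1}{Y_0(t)/n_0}+\int_0^t\frac{dX_1}{Y_1}-\int_0^t\frac{dX_0}{Y_0},\qquad
\hat V(t)=\sum_{a=0}^1\Big\{\frac1{Y_a(t)}+\int_0^t\frac{dX_a}{Y_a^2}\Big\}.$$
At a prespecified horizon $t$, the **OES test** refers $\hat B(t)/\hat V(t)^{1/2}$ to the standard normal distribution. It does not reject if either $Y_a(t)$ is zero.

**Theorem 2 (Uniform asymptotic normality).** *The following hold along every sequence of models in $\mathcal P$.*

*(i) For fixed $t\in(0,1]$,*
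$$\frac{\hat B(t)-B(t)}{\hat V(t)^{1/2}}\overset d\longrightarrow N(0,1),$$
*and $n\hat V(t)/\log n$ is bounded away from zero and infinity in probability.*

*(ii) For any $t_n\in[n^{-1/3},1]$,*
$$\hat B(t_n)-B(t_n)=O_P\big\{(nt_n)^{-1/2}+(\log n/n)^{1/2}\big\}.$$

Under (3), the OES test therefore has its nominal asymptotic level uniformly. When $\theta\equiv e^\beta$, the associated Wald interval for $\beta$ has uniform asymptotic coverage, and the power tends to one whenever $|\beta|(n/\log n)^{1/2}\to\infty$.

The Poisson assumption can be relaxed for this purpose. The test uses no data after the second event. After the first event, the recurrence intensity may also contain a bounded nonnegative term $\nu(t,H)$ that depends on neither arm nor frailty. This replaces $\gamma$ by $\gamma+\nu$ in the exit hazard and leaves the proofs of Proposition 1(i) and Theorem 2 unchanged.

## 5. Optimal Separation Rates

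We now ask whether additivity can be weakened and whether the logarithm can be removed. On the additive scale, the death hazard has three possible interactions:

- $AU$ (treatment by frailty) is absent if $h_1-h_0$ does not depend on $U$.
- $AH$ (treatment by history) is absent if $h_1-h_0$ does not depend on $H$.
- $UH$ (frailty by history) is absent if $\gamma_0$ and $\gamma_1$ do not depend on $U$.

For $I\subseteq\{AU,AH,UH\}$, let $\mathcal P_I$ consist of the models in $\mathcal P$ that have $\theta\equiv e^\beta$ for some $\beta$ and in which every interaction outside $I$ is absent. Thus $\mathcal P_{\{AU\}}$ is model (3) with proportional rates. Allowing all three interactions leaves the death hazard unrestricted.

For a given class, let
$$\mathcal R_n(r)=\inf_{\text{tests}}\Big\{\sup_{\beta=0}P(\text{reject})+\sup_{|\beta|\ge r}P(\text{accept})\Big\}.$$
Call $r_n$ the **separation rate** if
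$$\lim_{K\to\infty}\limsup_n\mathcal R_n(Kr_n)=0\qquad\text{and}\qquad\lim_{\delta\downarrow0}\liminf_n\mathcal R_n(\delta r_n)=1.$$

**Theorem 3 (Classification).** *The separation rates of the eight classes $\mathcal P_I$ are as follows.*

| Interactions allowed | Separation rate | Attained by |
|---|---|---|
| Any subset of $\{AH,UH\}$ | $n^{-1/2}$ | comparing first-event hazards |
| $\{AU\}$ | $(\log n/n)^{1/2}$ | $\hat B(t)$ with $t$ fixed |
| $\{AU,UH\}$ | $n^{-2/5}$ | $\hat B(n^{-1/5})$ |
| $\{AU,AH\}$ or all three | $n^{-1/3}$ | $\hat B(n^{-1/3})$ |

*Moreover:*

*(a) The rate remains $(\log n/n)^{1/2}$ in the subclass of $\mathcal P_{\{AU\}}$ with no feedback.*

*(b) The rate is $n^{-1/3}$ for the proportional-rate models in $\mathcal P$ with multiplicative hazard $h_a=\alpha_a(t,U)g(t,H)$.*

*(c) The $n^{-1/3}$ lower bound holds even if the null models must satisfy the dismissible component conditions and the alternative models must have no feedback.*

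The first row reflects the known fact that additive hazard effects preserve balance among survivors (Aalen et al., 2015). The other rows describe what happens when treatment changes selection on frailty, as in Section 2.

By (a), additive feedback costs nothing in rate. The logarithm is already needed in the model of Wang et al. (2001) when deaths can occur from time zero, because patients who die very early reveal little about their frailty. A similar divergence arises for truncated data when the integrability condition of Woodroofe (1985) fails.

By (b), the additive scale matters: ruling out the same two interactions on the multiplicative scale does not improve on the unrestricted rate. By (c), no test that is valid under the dismissible component conditions can detect frailty alternatives uniformly at a rate faster than $n^{-1/3}$. An analyst who wants a nearly parametric rate must choose between the two sets of assumptions.

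The last two rates are attained by using a shrinking initial window, so they depend on $\theta$ being constant. For delayed effects the situation can be worse. The models constructed for Theorem 1(iii) have only the interactions $AU$ and $AH$, and their direct effects are invisible at every sample size.

## 6. Discussion

Unmeasured frailty need not prevent inference on separable direct effects. Under (1), the obstacle reduces to the immediate mortality caused by an event. Under additive feedback, that mortality cancels between arms, and counts of patients with exactly one event give a rate-optimal test. This provides a check on PR-MSMaT that requires no additional measurements.

The results have limits. The frailty in the recurrence intensity is multiplicative and constant over time. Theorem 1(ii) identifies the counterfactual means but gives no estimation rate for them. The OES test is optimal in rate, but we have not optimized its constant or studied it by simulation or on data. Finally, $U$ must be balanced at baseline. Randomization guarantees this, whereas matching in a registry does not.

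## Appendix I. Two Preliminary Lemmas

Positive constants $c,C$ depend only on $M$ and the allocation proportions, and may change from line to line. Put
$$\Lambda_a(t)=\int_0^t\lambda_a,\qquad w_a(t)=\exp\Big\{-Z\Lambda_a(t)-\int_0^t\alpha_a(v,U)\,dv\Big\},$$
$$m_a(t)=E\{Zw_a(t)\},\qquad G_a(s,t)=\int_s^t\gamma_a(v,U,\{s\})\,dv.$$

Conditioning on $U$ gives $f_a=\lambda_am_a$. The subdensity of entering state 1 at $s$ and remaining there until $t$ is
$$\varphi_a(s,t)=\lambda_a(s)E\{Zw_a(t)e^{-G_a(s,t)}\}.$$
Consequently,
$$q_a(t\mid s)=\frac{E\big[Z\{Z\lambda_a(t)+h_a(t,U,\{s\})\}\,w_a(t)e^{-G_a(s,t)}\big]}{E\{Zw_a(t)e^{-G_a(s,t)}\}}, \tag{A.1}$$
$$p_a(t)=\int_0^t\varphi_a(s,t)\,ds,\qquad \bar q_a(t)p_a(t)=\int_0^t\varphi_a(s,t)q_a(t\mid s)\,ds.$$
Define $R_a(s,t)=\varphi_a(s,t)/\{\lambda_a(s)m_a(t)\}$.

**Lemma 1.** *On $\mathcal P$, for $0\le s\le t\le1$, the functions $m_a$, $\varphi_a$, $R_a$, $q_a$ and $\bar q_a$ take values in $[c,C]$, and $ct\le p_a(t)\le Ct$. Moreover, uniformly,*
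$$m_a(t)=1+O(t),\qquad R_a(s,t)=1-E\{ZG_a(s,t)\}+O(t^2)=1+O(t). \tag{A.2}$$

*Proof.* Write $w_a=e^{-\zeta}$ and $w_ae^{-G_a}=e^{-\zeta'}$. Both exponents are integrals of nonnegative hazards, so $0\le\zeta,\zeta'\le Ct(1+Z)$. Also $\zeta'-\zeta=G_a$.

Since $EZ=1$, Jensen's inequality for the $Z$-weighted law gives
$$e^{-Ct}\le\exp\{-E(Z\zeta)\}\le E(Ze^{-\zeta})\le1,$$
and the same holds for $\zeta'$. The numerator of (A.1) is at most $C$. By Cauchy–Schwarz it is at least
$$M^{-1}E(Z^2e^{-\zeta'})\ge M^{-1}\{E(Ze^{-\zeta'})\}^2\ge c.$$
The stated bounds follow.

Finally, $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$, and $EZ^3\le M$. Therefore
$$m_a(R_a-1)=E\{Z(e^{-\zeta'}-e^{-\zeta})\}=-E(ZG_a)+O(t^2).$$
Since $E(Z|G_a|)\le Ct$ and $m_a=1+O(t)$, this proves (A.2). ∎

The next lemma exchanges a change in the event rate for a change in selection on frailty. Write $j=|H_t|$. *Observed intensities* are intensities given the observed past. They are the conditional expectations of the intensities in (1).

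**Lemma 2.** *Let $Z$ be standard exponential. Consider a reference arm with $\lambda\equiv1$ and death hazard $\xi+\eta Z+k(t,H)$, where $\xi,\eta\ge0$ are constants. With $\rho(t)=1+(1+\eta)t$, its observed event and death intensities are*
$$\frac{1+j}{\rho},\qquad \xi+\frac{(1+j)\eta}{\rho}+k.$$
*For a bounded function $b$ and a Lipschitz function $\omega$ with $\omega(0)=0$, put*
$$\Delta=\omega'+\frac{1-e^{b-\omega}}{\rho}.$$
*Define the $(b,\omega)$-modification of the arm by keeping $k$ and setting*
$$\tilde\lambda=e^b,\qquad\tilde\eta=e^\omega(1+\eta+\rho\omega')-e^b,\qquad\tilde\xi=\xi-\Delta.$$
*If the resulting hazard is nonnegative, the modification multiplies the observed event intensity by $e^{b-\omega}$ and adds $j\Delta$ to the observed death intensity.*

*Proof.* Given survival to $t$ and the history, the likelihood is proportional, as a function of $z$, to $z^j\exp\{-z\int_0^t(\lambda+\eta)\}$. Hence $Z$ has a gamma law with shape $1+j$ and rate $1+\int_0^t(\lambda+\eta)$. This gives the reference intensities.

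In the modified arm, $\tilde\lambda+\tilde\eta=(\rho e^\omega)'$, so the gamma rate is $\rho e^\omega$. The claims follow from
$$\frac{\tilde\lambda}{\rho e^\omega}=\frac{e^{b-\omega}}\rho,\qquad\frac{\tilde\eta}{\rho e^\omega}=\frac\eta\rho+\Delta.\qquad ∎$$

## Appendix II. Proof of Theorem 1

**(i)** By dominated convergence, $f_a$ and $q_a$ are continuous. They are therefore determined pointwise by the observed law. Dominated convergence also gives
$$m_a'=-E\{Z(Z\lambda_a+\alpha_a)w_a\}.$$
Given a first event at $t$, the law of $U$ is its baseline law weighted by $Zw_a(t)/m_a(t)$. Setting $s=t$ in (A.1) therefore gives
$$q_a(t\mid t)=-m_a'(t)/m_a(t)+\kappa_a(t).$$
Integrate this from $m_a(0)=1$ and use $f_a=\lambda_am_a$ to obtain (2).

**(ii)** By (i), both $\lambda_a$ are known. Fix $0<t<1$ and a Borel set $\mathcal H$ of histories with exactly $k$ events before $t$. Define the finite measure
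$$\nu(dz)=P_a(Z\in dz,\ D>t,\ H_t\in\mathcal H).$$
Given $U$, the probability of $\{D>t,\ H_t\in\mathcal H\}$ is at most $\{Z\Lambda_a(t)\}^ke^{-Z\Lambda_a(t)}/k!$. Thus $\int e^{z\Lambda_a(t)/2}\nu(dz)<\infty$, and $\nu$ is determined by its moments.

Given $U$ and such a history, consider the probability of at least $l$ further events in $(t,t+\delta]$. It is at most $(ZM\delta)^l/l!$. It also equals $\{Z\lambda_a(t)\delta\}^l/l!+o(\delta^l)$, because the death hazard is at most $M(1+Z+k+l)$ until the $l$th of these events. By dominated convergence,
$$\lambda_a(t)^l\int z^l\,\nu(dz)=\lim_{\delta\downarrow0}\frac{l!}{\delta^l}\,P_a\{D>t,\ H_t\in\mathcal H,\ N(t+\delta)-N(t)\ge l\}.$$
The right side is observable, and so is the total mass of $\nu$. Hence the joint law of $(Z,H_t)$ on $\{D>t\}$ is determined in each arm.

Take $a=a_D$. Given $U$, on $\{D>t\}$, the likelihood ratio of the history under $(a_Y,a)$ relative to $(a,a)$ is
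$$W(t)=\exp[-Z\{\Lambda_{a_Y}(t)-\Lambda_a(t)\}]\prod_{s\in H_t}\frac{\lambda_{a_Y}(s)}{\lambda_a(s)}.$$
The factors involving the death hazard cancel, so $W(t)$ is a known function of $(Z,H_t)$. The counterfactual survival probability is $E_a\{W(t)1(D>t)\}$, and
$$\mu^{a_Y,a_D}(t)=\int_0^t\lambda_{a_Y}(s)\,E_a\{ZW(s)1(D>s)\}\,ds.$$
Both are determined for $t<1$, and at $t=1$ by continuity.

**(iii)** Let arm 0 be the reference arm of Lemma 2 with $\xi=\eta=2$ and $k=2j$. Let arm 1 be its $(\omega,\omega)$-modification, with $k$ then replaced by $(2-\omega')j$.

Here $\Delta=\omega'$, $\tilde\xi=2-\omega'$ and $\tilde\eta=e^\omega(2+\rho\omega')$. Since $\rho\le4$, all coefficients are positive and the model belongs to $\mathcal P$. The modification leaves the observed event intensity unchanged, and the change in $k$ cancels the added term $j\Delta$. Both arms therefore have the observed law of the reference arm, whatever $\omega$ is. Finally, $\log\theta=\omega$ and $\kappa_1-\kappa_0=-\omega'$. ∎

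## Appendix III. Proof of Proposition 1

Counting entries and exits gives $p_a(t)=\int_0^t(f_a-\bar q_ap_a)$. Thus $(\log p_a+Q_a)'=f_a/p_a$ almost everywhere.

Suppose that $\lambda_1=e^\beta\lambda_0$. Then
$$\frac{f_a(v)}{p_a(v)}=\frac{\lambda_0(v)}{J_a(v)},\qquad J_a(v)=\int_0^v\lambda_0(s)R_a(s,v)\,ds\ge cv.$$
By (A.2), $B(t)\to\beta$ as $t\downarrow0$. Therefore
$$B(t)-\beta=\int_0^t\lambda_0(v)\,\frac{J_0(v)-J_1(v)}{J_0(v)J_1(v)}\,dv. \tag{A.3}$$
The integrand is bounded in absolute value by
$$Cv^{-1}\sup_{s\le v}|R_0(s,v)-R_1(s,v)|.$$
By (A.2), the supremum is $O(v)$ in general. It is $O(v^2)$ if $\gamma_1=\gamma_0$, since then $G_1=G_0$. This justifies (A.3) and proves (iii).

If $\gamma_a$ does not depend on $U$, then $R_a=e^{-G_a}$. Under (3) this gives $J_1=J_0$, which proves (i). If instead $\gamma_1\ge\gamma_0$, it gives $J_1\le J_0$, which proves (ii).

In case (iv), $G_a(s,t)=\Gamma(t)-\Gamma(s)$. Formula (A.1) gives $Q_a=-\log m_a+\Gamma$, while
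$$p_a(t)=m_a(t)e^{-\Gamma(t)}\int_0^t\lambda_ae^\Gamma.$$
Hence $p_a(t)e^{Q_a(t)}=\int_0^t\lambda_ae^\Gamma$, and the result follows by taking the ratio between arms. ∎

## Appendix IV. Proof of Theorem 2

We work in one arm, drop its index and write $n$ for its size. The horizon $t$ may vary with $n$, subject to $cn^{-1/3}\le t\le1$. All bounds are uniform over $\mathcal P$. Put
$$\varepsilon=n^{-1/2}(\log n)^{1/4},\qquad\delta_n=(\log n)^{-1/8},\qquad\hat p=Y/n,\qquad\sigma^2=\int_\varepsilon^t\frac{\bar q(v)}{p(v)}\,dv.$$
By Lemma 1, $\sigma^2\asymp\log(t/\varepsilon)\asymp\log n$. In particular, $\varepsilon=o(\sigma n^{-1/2})$.

For subject $i$, let $T_i$ be the first event time, $Y_i$ the predictable indicator of state 1, and $X_i$ the exit counting process. In the filtration generated by entries and exits,
$$\mathcal M_i(v)=X_i(v)-\int_0^vY_i(r)q(r\mid T_i)\,dr$$
is a martingale. Let $\bar{\mathcal M}$ be the average of these martingales, and put
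$$S(v)=n^{-1}\sum_iY_i(v)\{q(v\mid T_i)-\bar q(v)\}.$$
Then $ES(v)=0$ and $\operatorname{Var}S(v)\le Cv/n$.

**Step 1: the risk set.** The function $\hat p$ is the difference of the empirical distribution functions of the entry and exit times. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\hat p-p|=O_P(n^{-1/2})$. On $[\varepsilon,1]$ we have $\delta_np\ge cn^{-1/2}(\log n)^{1/8}$. Hence the event
$$\Omega=\{|\hat p-p|\le\delta_np\text{ on }[\varepsilon,1]\}$$
has probability tending to one. Chebyshev's inequality also gives
$$\log\{\hat p(t)/p(t)\}=O_P\{(nt)^{-1/2}\}.$$

**Step 2: the initial interval.** The intensity of $X$ is at most $CY$, so $E\int_0^\varepsilon dX/Y\le C\varepsilon$. Also $Q(\varepsilon)\le C\varepsilon$, and
$$\int_0^\varepsilon\frac{dX}{Y^2}\le\Big(\int_0^\varepsilon\frac{dX}Y\Big)^2=O_P(\varepsilon^2).$$
This interval is therefore negligible in both the estimator and its variance estimator.

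**Step 3: linearization.** Define the predictable process
$$L=(1/\hat p-1/p)\,1(|\hat p-p|\le\delta_np).$$
For large $n$, $|L|\le2\delta_n/p$. On $\Omega$,
$$\int_\varepsilon^t\Big(\frac{dX}Y-\bar q\,dv\Big)=\int_\varepsilon^t\frac{d\bar{\mathcal M}}p+\int_\varepsilon^tL\,d\bar{\mathcal M}+\int_\varepsilon^t\frac S{\hat p}\,dv.$$
The first term has variance $\sigma^2/n$. The second has mean zero and variance at most $4\delta_n^2\sigma^2/n$. On $\Omega$, the third is bounded in absolute value by $2\int_\varepsilon^t|S|/p$, whose expectation is at most
$$C\int_0^1(nv)^{-1/2}\,dv\le Cn^{-1/2}.$$
Combining Steps 1–3,
$$\log\hat p(t)+\int_0^t\frac{dX}Y-\log p(t)-Q(t)=\int_\varepsilon^t\frac{d\bar{\mathcal M}}p+o_P(\sigma n^{-1/2})+O_P\{(nt)^{-1/2}\}.$$
This proves (ii).

**Step 4: normality and studentization.** Now let $t$ be fixed, so that the last remainder is also $o_P(\sigma n^{-1/2})$. The variables $\int_\varepsilon^td\mathcal M_i/p$ are independent and identically distributed, with mean zero and variance $\sigma^2$. They are bounded by $C/\varepsilon=o(n^{1/2}\sigma)$, so the Lindeberg condition holds.

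On $\Omega$,
$$n\int_\varepsilon^t\frac{dX}{Y^2}=\{1+O(\delta_n)\}\,\frac1n\sum_i\int_\varepsilon^t\frac{dX_i}{p^2}.$$
The average on the right has mean $\sigma^2$. Each subject exits at most once, so its variance is at most
$$n^{-1}\int_\varepsilon^t\frac{\bar q}{p^3}\le\frac C{n\varepsilon^2}\to0.$$
Since $n/Y(t)=O_P(1)$, this arm's contribution to $\hat V(t)$ is $\{1+o_P(1)\}\sigma^2/n$. The two arms are independent, so (i) follows. ∎

## Appendix V. Proof of Theorem 3

### Upper bounds

If a statistic estimates $\beta$ with error $O_P(r_n)$ uniformly, rejecting when its absolute value exceeds $Kr_n/2$ gives the required bound. Proposition 1 and Theorem 2(ii) supply such statistics:

- On $\mathcal P_{\{AU\}}$, take $t$ fixed. There is no bias, and the error is of order $(\log n/n)^{1/2}$.
- On $\mathcal P_{\{AU,UH\}}$, take $t=n^{-1/5}$. Both $t^2$ and $(nt)^{-1/2}$ equal $n^{-2/5}$.
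- On the unrestricted class, take $t=n^{-1/3}$. Both $t$ and $(nt)^{-1/2}$ equal $n^{-1/3}$.

These also give the upper bounds in (a) and (b).

It remains to treat the case in which $AU$ is absent. Then $\alpha_1-\alpha_0$ is a function of $t$ alone. Let $E_{t,x}$ denote expectation under the law of $U$ weighted in proportion to
$$\exp\Big\{-e^xZ\Lambda_0(t)-\int_0^t\alpha_0\Big\}.$$
The observed cause-specific hazard of a first event in arm $a$ is $\lambda_0(t)\psi_t(a\beta)$, where $\psi_t(x)=e^xE_{t,x}Z$. Differentiating,
$$\psi_t'(x)=e^x\{E_{t,x}Z-e^x\Lambda_0(t)\operatorname{Var}_{t,x}Z\}.$$

For $x$ between $0$ and $\beta$, we have $e^x\lambda_0\in[M^{-1},M]$. Jensen's inequality, as in Lemma 1, gives $E_{t,x}Z\ge c$ and $E_{t,x}Z^2\le C$. Hence there is a $t_0>0$, depending only on $M$, such that $\lambda_0(t)\psi_t'(x)\ge c$ for $t\le t_0$.

The cumulative first-event hazards of the two arms at $t_0$ thus agree if $\beta=0$, and otherwise differ by at least $c|\beta|$. These hazards are bounded, and the probability of being alive and event-free is at least $c$. Their Nelson–Aalen estimators therefore have uniform error $O_P(n^{-1/2})$. Thresholding the difference of the two estimators gives the rate $n^{-1/2}$.

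### Lower bounds

Fix $0<\delta\le1/2$. In each case we construct a null model and an alternative with $\beta=\delta r_n$. We show that, for large $n$, their Kullback–Leibler divergence per subject is at most $C\delta^2/n$. By Pinsker's inequality, every test then has total error at least $1-C\delta$.

Let $\ell_1,\ell_2>0$ be the observed event and death intensities under the null, and $\tilde\ell_1,\tilde\ell_2$ those under the alternative. The counting process likelihood (Andersen et al., 1993, Section II.7) gives
$$\mathrm{KL}=\tilde E\int_0^{D\wedge1}\sum_{r=1}^2\Big(\tilde\ell_r\log\frac{\tilde\ell_r}{\ell_r}-\tilde\ell_r+\ell_r\Big)dt\le\tilde E\int_0^{D\wedge1}\sum_{r=1}^2\frac{(\tilde\ell_r-\ell_r)^2}{\ell_r}\,dt. \tag{A.4}$$
Throughout, $Z$ is standard exponential. The count $N$ is dominated by a mixed Poisson process with rate $CZ$. Thus $\tilde EN(t)\le Ct$, and each moment of $N(1)$ is bounded uniformly in $n$. All the models below belong to $\mathcal P$ for large $n$.

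**Case 1: no interactions.** Under the null, both arms have $\lambda\equiv1$ and hazard $2+2Z$. Under the alternative, multiply $\lambda_1$ by $e^\beta$, with $\beta=\delta n^{-1/2}$. Revealing $Z$ can only increase the divergence. Applying (A.4) given $Z$ yields
$$\mathrm{KL}\le(e^\beta-1)^2EZ\le C\delta^2/n.$$
Both models lie in $\mathcal P_\emptyset$, so this covers the first row of the table.

**Case 2: $I=\{AU\}$.** Keep the same null and put $\beta=\delta(\log n/n)^{1/2}$. Replace arm 1 by its $(b,\omega)$-modification with
$$b\equiv\beta,\qquad\omega'(t)=\frac{4\beta}{t\log n}\,1(n^{-1/2}<t\le n^{-1/4}).$$
Since $\sup|\omega'|\le4\delta(\log n)^{-1/2}\to0$, the modified hazard is nonnegative for large $n$. Neither model has feedback.

After time $n^{-1/4}$ we have $\omega=\beta$, so the observed intensities coincide. Before that time, the event intensity changes by a factor $1+O(\beta)$. The death intensity changes by $j\Delta$, where $\Delta=\omega'+O(\beta)$. The null death intensity is at least $(1+j)/2$, so its contribution to the integrand in (A.4) is at most $2j\Delta^2$. Using $\tilde EN(t)\le Ct$,
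$$\mathrm{KL}\le C\beta^2n^{-1/4}+C\int_0^1t\,\omega'(t)^2\,dt=C\beta^2n^{-1/4}+\frac{4C\beta^2}{\log n}\le\frac{C'\delta^2}n.$$
This proves the lower bound in the second row and in (a).

**Case 3: $I=\{AU,UH\}$.** Put $\varepsilon=n^{-1/5}$ and $\beta=\delta\varepsilon^2$. Let $U=(Z,V)$, where $V=\pm1$ with equal probabilities, independently of $Z$. Under the null, both arms have $\lambda\equiv1$ and hazard
$$2+2Z+j\{1+V1(\varepsilon<t\le2\varepsilon)\}.$$
For the alternative, modify arm 1 with
$$b\equiv\beta,\qquad\omega'=\delta\varepsilon\,1(\varepsilon<t\le2\varepsilon),$$
and then add $\delta\{V+\tanh(\delta t)\}1(t\le\varepsilon)$ to its hazard. The hazards are nonnegative for large $n$, and $h_1-h_0$ does not depend on $H$.

The likelihood factorizes in $Z$ and $V$, so they remain independent given survival and the history. Lemma 2 therefore applies to the terms that do not involve $V$. Put
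$$S_t=\int_0^tN(s-)1(\varepsilon<s\le2\varepsilon)\,ds.$$
In arm 1, the conditional mean of $V$ is $-\tanh S_t$ under the null and $-\tanh\{\delta(t\wedge\varepsilon)+S_t\}$ under the alternative. We compare the observed death intensities on three intervals.

- On $[0,\varepsilon]$, the added term has conditional mean zero. The difference is $j\Delta=jO(\beta)$.
- On $(\varepsilon,2\varepsilon]$, the difference is
$$j\{\Delta-\tanh(\delta\varepsilon+S_t)+\tanh S_t\}.$$
Here $\Delta=\delta\varepsilon+O(\beta)$ and $0\le S_t\le j\varepsilon$. For $x,y\ge0$, the bound $1-\tanh'(z)=\tanh^2z\le z^2$ gives
$$0\le x-\tanh(x+y)+\tanh y\le x(x+y)^2.$$
The difference is therefore at most $C\beta(1+j)^3$ in absolute value.
- After $2\varepsilon$, we have $\omega=b$ and $V$ no longer enters the hazard. The difference is zero.

The event intensities differ by at most $C\beta(1+j)$ up to time $2\varepsilon$ and agree afterwards. Both null intensities are at least $1/4$. Thus (A.4) gives
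$$\mathrm{KL}\le C\beta^2\varepsilon=C\delta^2\varepsilon^5=C\delta^2/n.$$

**Case 4: $I\supseteq\{AU,AH\}$.** Put $\varepsilon=n^{-1/3}$ and $\xi_a=1+a$. Under the null, $\lambda_0=\lambda_1\equiv1$ and
$$h_a=\xi_a\{1+\delta j\,1(t\le\varepsilon)\}.$$
For the alternative, start in arm $a$ from the reference arm with $\xi=\xi_a$, $\eta=0$ and $k=0$. Modify it with
$$b\equiv\delta\xi_a\varepsilon,\qquad\omega(t)=\delta\xi_a(t\wedge\varepsilon).$$
The log rate ratio is then $\beta=\delta\varepsilon$.

On $[0,\varepsilon]$ we have $\Delta=\delta\xi_a+O(\delta\varepsilon)$. Hence, for large $n$,
$$\tilde\xi\ge0,\qquad\tilde\eta\ge1+\delta\xi_a-e^{\delta\xi_a\varepsilon}\ge0.$$
After $\varepsilon$, both $\Delta$ and $\tilde\eta$ vanish. The alternative is thus a valid model.

By Lemma 2, the observed death intensity is $\xi_a+j\Delta$ under the alternative. Under the null it is $\xi_a+j\delta\xi_a1(t\le\varepsilon)$. Each of the two observed intensities therefore differs between the models by at most $C\delta\varepsilon(1+j)$ on $[0,\varepsilon]$, and not at all afterwards. The null intensities are at least $1/2$, so
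$$\mathrm{KL}\le C\delta^2\varepsilon^3=C\delta^2/n.$$

Both models lie in $\mathcal P_{\{AU,AH\}}$, which proves the lower bound in the last row. Both have the multiplicative form $\alpha_a(t,U)g(t,H)$, which proves the lower bound in (b).

Under the null, death does not depend on $U$ given the history. Consequently the observed-history event intensity does not depend on $a_D$, and the observed-history death hazard does not depend on $a_Y$. These are the dismissible component conditions. The alternative has no feedback. This proves (c). ∎
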